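# The Value and the Cost of Randomization in Robust Policy Learning under Concept Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Ren, Zhan and Zhou (2025) learn deterministic policies that are robust to concept drift, with root-$n$ regret. Their model places one KL budget $\delta$ on the conditional law of the whole vector of potential outcomes. We show that in this model a lottery over a policy class can beat every member of the class, whatever the unobservable dependence between the potential outcomes. We determine the largest possible improvement exactly, for every $\delta$. For rewards in $[0,1]$ it behaves like $0.162\sqrt\delta$ for small $\delta$ and tends to $1/e$ for large $\delta$. With $M$ actions, the sharp bound over all radii is $(1-1/M)^M$. We then show that the root-$n$ guarantee cannot be extended to lotteries. For every nontrivial class of finite Natarajan dimension, the minimax regret over its lotteries is of order $(n\log n)^{-s/(2s+d)}$ when the reward laws are $s$-smooth in $d$ covariates. The lower bound persists when all the nuisance functions of Wang et al. are known exactly.

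| | Benchmark | Largest gain over $\Pi$ | Regret |
|---|---|---|---|
| Wang et al. (2025) | best policy in $\Pi$ | — | $O(n^{-1/2})$ |
| This work | best lottery, least favorable dependence | $\gamma(\delta)$ | $\Theta\big((n\log n)^{-s/(2s+d)}\big)$ |
| This work | best lottery, true dependence | $\tau(\delta)$ | need not vanish |

*Table 1. The three benchmarks. The functions $\tau$ and $\gamma$ are defined in Sections 2.2 and 3.1.*

## 1. Introduction

A policy learned from historical data may be deployed after the relation between covariates and rewards has changed. Wang et al. (2025) guard against such *concept drift* by letting the law of $(Y(1),\dots,Y(M))$ given $X$ move within a KL ball. They compete with the best member of a class of deterministic policies and prove upper and lower regret bounds of order $n^{-1/2}$.

A deterministic policy uses one potential outcome at each covariate value, so the adversary can spend its whole budget on that outcome. A lottery forces it to attack several outcomes with the same budget. The benefit depends on the joint law of the potential outcomes, which is never observed. One might expect the benefit to vanish when the outcomes are perfectly positively dependent, so that no data set could establish it. The following example shows otherwise.

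Let $\delta=\log2$, and let two actions succeed with probabilities $0.5$ and $0.93$, independently of $X$. Suppose that each action must go to half of the population. The adversary can lower the first probability to $0$ and the second below $0.5$, so every split based on $X$ has robust value at most $0.25$. A fair coin has robust value above $0.32$ under *every* joint law with these marginals, as one sees by taking $\lambda=4$ in (1) below and using Lemma 2.1. This leads to our question:

*How far can randomization provably improve the optimal robust value, and how fast can the improvement be learned?*

### 1.1 Our Contributions

**Value of Randomization.** We give an exact formula for the largest improvement that the observable distribution can certify (Theorem 3.1). It is the total variation distance from an explicit density to the KL ball, and binary rewards approach it. We also find its limits for small and large radii and the sharp bound for $M$ actions (Theorem 3.2).

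**Policy Learning.** We determine the minimax regret over lotteries, including the logarithmic factor, for every nontrivial policy class of finite Natarajan dimension (Corollary 4.4). No finite smoothness gives root-$n$ regret. This remains true in a randomized trial where all deterministic policies have the same known value.

### 1.2 Related Works

**Robust Policy Learning.** Si et al. (2023), Kallus et al. (2022) and Mandal (2026) study policy learning over divergence balls. Mu et al. (2022) and Luong et al. (2026) separate covariate and reward shifts on finite covariate spaces. We know of no earlier analysis of lotteries under a common budget on the potential outcome vector.

**Randomization and Risk Measures.** Randomization is known to help under ambiguity (Manski, 2009; Delage et al., 2019; Delage and Saif, 2022). The KL-robust mean is, up to sign, the entropic value-at-risk of Ahmadi-Javid (2012). The closest result to Theorem 3.1 is due to Delbaen (2015), who bounds this functional from below by a Choquet integral, as in (4). Our proof finds the largest gap in that inequality. It clips a likelihood ratio in the manner of Huber (1965). The example behind $1/e$ resembles the equal-revenue construction in minimax-regret pricing (Bergemann and Schlag, 2008).

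**Nonsmooth Functionals.** Ji et al. (2023) and Lin et al. (2026) estimate covariate-assisted bounds on joint laws of potential outcomes. For $d=1$, our rate is that of estimating an $L_1$ norm in white noise (Lepski et al., 1999; Han et al., 2020). We borrow polynomial approximation and moment matching from these two papers and from Cai and Low (2011). Here the upper bound must hold uniformly over policies, and the lower bound must separate optimal *decisions* while the nuisance functions stay fixed.

## 2. Preliminaries

We observe $n$ i.i.d. copies of $(X,A,Y)$, where $A\in[M]$, $M\ge2$, and $Y=Y(A)$. Rewards lie in $[0,1]$. The action is independent of the potential outcomes given $X$, and $\pi_0(a\mid x):=\mathbb P(A=a\mid X=x)\ge\varepsilon$. The radius $\delta>0$ is fixed.

### 2.1 Strong Duality

For a bounded variable $S$, put $z_S(\lambda)=\mathbb Ee^{-\lambda S}$. Its robust mean has the dual form (Ahmadi-Javid, 2012)

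$$\rho(S):=\inf_{D_{\rm KL}(Q\|P)\le\delta}\mathbb E_QS=\sup_{\lambda>0}\ -\frac{\log z_S(\lambda)+\delta}{\lambda}.\tag{1}$$

Let $D_S(\lambda)=\lambda z_S'(\lambda)/z_S(\lambda)-\log z_S(\lambda)$. This is the KL divergence from $P$ of the tilt with density proportional to $e^{-\lambda S}$. If $D_S(\lambda^*)=\delta$, then $\lambda^*$ attains the supremum in (1) and its tilt attains the infimum. The dual optimizers of Wang et al. are $\alpha^*=1/\lambda^*$ and $\eta^*=\alpha^*(\log z_S(\lambda^*)-1)$.

### 2.2 Randomized Policies

A randomized policy is a map $\pi$ from covariates to the simplex $\Delta_M$, whose vertices we identify with the actions. The drift may depend on $\pi$ but not on the coin that selects the action. The robust value of Wang et al. then reads

$$\mathcal V_\delta(\pi)=\mathbb E\Big[\rho\Big(\sum_a\pi_a(X)Y(a)\,\Big|\,X\Big)\Big].$$

The data identify only the conditional distribution functions $F_a(\cdot\mid x)$ of the individual rewards. Let $q_a(\cdot\mid x)$ be their quantile functions and let $U$ be uniform on $[0,1]$. We define the *certified value* by

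$$\underline{\mathcal V}_\delta(\pi)=\mathbb E\,v(X,\pi(X)),\qquad v(x,w)=\rho\Big(\sum_aw_aq_a(U\mid x)\Big).$$

**Lemma 2.1.** *The certified value is the minimum of $\mathcal V_\delta(\pi)$ over all joint laws with the given conditional marginals. For deterministic $\pi$ the two values agree.*

*Proof.* Among sums with given marginals, the comonotone sum maximizes the expectation of every convex function (Meilijson and Nádas, 1979). Apply this to $e^{-\lambda S}$ in (1). ∎

Write $\mathrm{kl}$ for the Bernoulli divergence, and set

$$g(p)=\min\{q:\mathrm{kl}(q\|p)\le\delta\},\qquad \tau(\delta)=\max_{0\le p\le1}\{p-g(p)\}.$$

No drift lowers a mean reward by more than $\tau(\delta)$, so no lottery gains more than that. The next result shows that an oracle who knows the joint law can gain this much, while a learner gains almost none of it. We therefore use the certified value as the benchmark.

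**Proposition 2.2.** *For every $\epsilon>0$ there is an $M$ with the following property. For every $n$ and every learner $\hat\pi$, there are an instance and a constant lottery $w$ with $\mathcal V_\delta(w)-\mathbb E\mathcal V_\delta(\hat\pi)\ge\tau(\delta)-\epsilon$. In this instance all rewards have the same known Bernoulli law.*

The proof is in Appendix B.1.

## 3. The Value of Randomization under Concept Drift

### 3.1 The Exact Gain

For a class $\Pi$ of deterministic policies, let $\operatorname{conv}(\Pi)$ be the set of its finite mixtures. Define

$$\Gamma_M(\delta)=\sup_{P,\Pi}\Big\{\sup_{\pi\in\operatorname{conv}(\Pi)}\underline{\mathcal V}_\delta(\pi)-\sup_{\pi\in\Pi}\mathcal V_\delta(\pi)\Big\},$$

where the outer supremum runs over all instances and classes with $M$ actions. For $0<u\le\tau=\tau(\delta)$, put

$$c_-(u)=\min_{0<p\le1}\frac{g(p)+u}{p},\qquad c_+(u)=\max_{0\le p<1}\frac{1-g(p)-u}{1-p}.$$

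**Theorem 3.1 (Exact gain).** *For every $\delta>0$, the equation*

$$\int_\gamma^{\tau}\log\frac{c_+(u)}{c_-(u)}\,du=\delta\tag{2}$$

*has a unique root $\gamma=\gamma(\delta)\in(0,\tau)$. With $\lambda_\delta=\log\{c_+(\gamma)/c_-(\gamma)\}$,*

$$\gamma(\delta)-\frac{\lambda_\delta}{8M^2}\le\Gamma_M(\delta)\le\gamma(\delta).$$

*In particular $\sup_M\Gamma_M(\delta)=\gamma(\delta)$. The lower bound uses $M$ policies and binary rewards that are independent of $X$ and have finite $\lambda^*$.*

The proof is in Appendix B.2. The curve $g$ describes an adversary who may choose a different drift for each event. Its derivative is a probability density of infinite KL divergence. Clipping this density at $c_-(\gamma)$ and $c_+(\gamma)$ produces one feasible drift that is within $\gamma$ of the worst case for all comonotone rewards at once. The level sets of the same drift give the extremal instance.

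### 3.2 Small and Large Radii

**Theorem 3.2.**

1. *For all $M\ge2$ and $\delta>0$,*
$$\Big(1-\frac1M\Big)^M-\frac{\log(M+1)}\delta\le\Gamma_M(\delta)\le\Big(1-\frac1M\Big)^M.$$
*Consequently $\gamma(\delta)\le1/e$, and $\gamma(\delta)\to1/e$ as $\delta\to\infty$.*
2. *As $\delta\to0$, we have $\tau(\delta)\sim\sqrt{\delta/2}$ and $\gamma(\delta)/\tau(\delta)\to c_0=0.229\ldots$, the root in $(0,1)$ of $c^2-\log c^2=3$.*

The proof is in Appendix B.3. Even for small drifts, the certified gain is about 23% of the largest loss that drift can cause.

**Remark 3.3 (Unrestricted policies).** In either extremal example, replace $Y(a)$ by $\{Y(a)+1-\rho(Y(a))\}/2$. Every deterministic policy then has value $1/2$, and the gain of the lottery is halved. For the class of *all* deterministic policies, the largest gain therefore lies between $\gamma(\delta)/2$ and $\gamma(\delta)$.

## 4. Learning Randomized Policies under Concept Drift

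A learner now returns a member of a class $\Lambda$ of randomized policies. Its regret is

$$\mathcal R(\hat\pi)=\sup_{\pi\in\Lambda}\underline{\mathcal V}_\delta(\pi)-\underline{\mathcal V}_\delta(\hat\pi).$$

For deterministic classes this is the regret of Wang et al. We measure complexity by the uniform entropy integral

$$J(\Lambda)=\int_0^1\sup_Q\sqrt{\log N(t,\Lambda,L_2(Q))}\,dt.$$

**Assumption 4.1 (The model $\mathcal P_s$).** The covariate has a density on $[0,1]^d$ with values in $[1/B,B]$. For all $a$ and $y$, the Sobolev norm of $x\mapsto F_a(y\mid x)$ in $H^s$ is at most $B$. Every law $F_a(\cdot\mid x)$ belongs to the set $\mathcal F$ of laws on $[0,1]$ with $\lambda^*\le\bar\lambda$.

The last condition is the lower bound on $\alpha^*$ assumed by Wang et al. We fix $s>0$, $B\ge2$ and $\varepsilon\le1/M$, and take $\bar\lambda$ larger than the $\lambda^*$ of some Bernoulli law. The covariate density and the propensity score may be unknown and need not be smooth. Put

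$$r_n=(n\log n)^{-s/(2s+d)}.$$

### 4.1 The Learning Algorithm

For laws $F=(F_1,\dots,F_M)$ and a lottery $w$, let $S=\sum_aw_aq_a(U)$. For $\theta=(\lambda,z)$, define

$$\ell(\theta)=-\lambda^{-1}\{\log z+z_S(\lambda)/z-1+\delta\}.$$

Its maximum is $\rho(S)$, attained at $\theta^*(F,w)=(\lambda^*,z_S(\lambda^*))$.

Let $\nu_{\lambda w}$ be the law of $(\min\{E_a/(\lambda w_a),1\})_{a\in[M]}$, where the $E_a$ are independent standard exponentials. Then $e^{-\lambda S}=\nu_{\lambda w}\{y:q_a(U)\le y_a\text{ for all }a\}$, and so

$$z_S(\lambda)=\int\min_aF_a(y_a)\,\nu_{\lambda w}(dy).\tag{3}$$

An error in $\theta$ has only a second-order effect. The minimum in (3) is the difficult part, and we estimate it through a polynomial approximation.

**Algorithm 1.** Fix $\epsilon\in(0,1/2)$. Let $k=\lceil(n\log n)^{1/(2s+d)}\rceil$ and $K=\lceil c_\epsilon\log n\rceil$, with $c_\epsilon>0$ small. Let $G$ be the least odd integer above $4MK+\log_2n$. Set $m=\lfloor\varepsilon nk^{-d}/\{4B(1+G+K)\}\rfloor$ and $\sigma=C_1m^{-1/2}$, with $C_1$ from Lemma A.2.

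1. *Local fits.* Cut $[0,1]^d$ into $k^d$ equal cubes. For each cube and action, form $1+G+K$ blocks of $m$ observations from the first $\lceil n/2\rceil$ data points. If this is impossible, return any policy. In each block, regress $\mathbf 1\{Y\le y\}$ on polynomials in $X$ of degree at most $\lfloor s\rfloor$. Use a basis orthonormal for the uniform law on the cube, and set the fit to zero if the empirical Gram matrix has an eigenvalue below $\varepsilon/(2B^2)$.

2. *Dual variables.* Project the first fit of $F_a(\cdot\mid x)$ in $L_1[0,1]$ onto a finite $1/n$-net of $\mathcal F$. Call the result $\tilde F_a(\cdot\mid x)$, and put $\hat\theta(x,w)=\theta^*(\tilde F(\cdot\mid x),w)$.

3. *The minimum.* Given $x$ and $y\in[0,1]^M$, let $c_a$ be the median of the next $G$ fits of $F_a(y_a\mid x)$. Let $\hat F_a^{1},\dots,\hat F_a^{K}$ be the remaining fits. Let $\sum_jp_ju^j$ be the Jackson polynomial, of degree at most $K$ in each variable, for the function $u\mapsto\{\min_a(c_a+\sigma u_a)-\min_ac_a\}/\sigma$ on $[-1,1]^M$. Put
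$$\hat H(x,y)=\min_ac_a+\sigma\sum_jp_j\prod_{a=1}^M\prod_{i=1}^{j_a}\frac{\hat F_a^{i}-c_a}{\sigma}.$$

4. *Policy search.* Let $\hat v(x,w)$ be $\ell(\hat\theta(x,w))$ with $\hat H(x,y)$ in place of the minimum in (3). Maximize the average of $\hat v(X_i,\pi(X_i))$ over $\pi\in\Lambda$, to within $1/n$, on the second half of the data.

### 4.2 Regret Upper Bound

**Theorem 4.2.** *For each $\epsilon\in(0,1/2)$ there is a constant $C$, independent of $n$ and $\Lambda$, such that Algorithm 1 satisfies*

$$\sup_{P\in\mathcal P_s}\mathbb E\mathcal R(\hat\pi)\le Cr_n+C\{1+J(\Lambda)\}\,n^{-1/2+\epsilon}.$$

The proof is in Appendix B.4. For a fixed class with $J(\Lambda)<\infty$ and small $\epsilon$, the first term dominates.

### 4.3 Regret Lower Bound

**Theorem 4.3.** *Let $\Lambda$ be convex with $J(\Lambda)<\infty$. Suppose it contains two deterministic policies that differ on a set of positive Lebesgue measure. Then*

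$$\liminf_{n\to\infty}\ r_n^{-1}\inf_{\hat\pi\in\Lambda}\sup_{P\in\mathcal P_s}\mathbb E\mathcal R(\hat\pi)>0.$$

*This holds with uniform covariates and $\pi_0\equiv1/M$, under either of the following further restrictions:*

1. *the rewards are binary;*
2. *the rewards take four values, and $\alpha_a^*(x)$, $\eta_a^*(x)$ and $v(x,a)$ are known constants that depend on neither $a$ nor $x$.*

The proof is in Appendix B.5. Under the second restriction, the nuisance-rate assumption of Wang et al. holds with zero error.

**Corollary 4.4.** *Let $\Pi$ have finite Natarajan dimension and contain two policies that differ on a set of positive Lebesgue measure. On $\mathcal P_s$, the minimax regret over $\operatorname{conv}(\Pi)$ is $\Theta(r_n)$, whether or not $\pi_0$ is known. If $\pi_0$ is known and $s>d/2$, the minimax regret over $\Pi$ is $O(n^{-1/2})$.*

The proof is in Appendix B.6.

## 5. Discussion

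In the model of Wang et al., lotteries raise the optimal robust value by up to $\gamma(\delta)$, with no assumption on the dependence between potential outcomes. The price is a nonparametric regret rate. On any fixed instance in $\mathcal P_s$ with a positive gain, Algorithm 1 eventually outperforms every policy in a class $\Pi$ of finite Natarajan dimension.

The gain comes from the common budget. If each action had its own KL ball, the conditional value would be linear in the lottery and mixing would gain nothing. The two models assign identical values to all deterministic policies, and Theorem 3.1 measures how far apart they are on randomized ones.

We have not determined the exact gain for the unrestricted class in Remark 3.3. Our regret lower bound uses discrete rewards and learners that output a member of $\Lambda$, so it leaves room for faster rates when rewards have regular densities. We make no claim about the computational efficiency of Algorithm 1.

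## Appendix A. Notation and Technical Lemmas

We write $t_\pm=\max\{\pm t,0\}$. Constants $c,C>0$ may depend on the model parameters and on $\epsilon$, and in Appendix B.5 also on $\Lambda$. The constant $C_M$ depends only on $M$. Suprema over policies are assumed measurable. The following lemmas are proved in Appendix C.

**Lemma A.1 (Stability).** *For $F\in\mathcal F^M$ and $w\in\Delta_M$, the point $\theta^*(F,w)$ exists and lies in $\Theta=[\sqrt{8\delta},M\bar\lambda]\times[e^{-M\bar\lambda},1]$. It is $C$-Lipschitz in $(F,w)$, with the $L_1$ distance on each $F_a$. For $\theta\in\Theta$, we have $|\ell(\theta)-\rho(S)|\le C\|\theta-\theta^*(F,w)\|^2$.*

**Lemma A.2 (Local fits).** *Let $f_a(y\mid x)$ be the mean of a fit in Step 1. There is a constant $C_1$ such that its variance is at most $C_1^2/(16m)$ for all $a,x,y$. Moreover, $\|f_a(y\mid\cdot)-F_a(y\mid\cdot)\|_{L_2(P_X)}\le C(k^{-s}+1/m)$ for all $a,y$.*

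**Lemma A.3 (Monotone functions).** *If $\Psi_1,\dots,\Psi_M:[0,1]\to[0,1]$ are nonincreasing and each has integral at most $r$, then $\int_0^1\max_a\Psi_a\le r+(1-1/M)^M$.*

**Lemma A.4 (Local instances).** *For each restriction in Theorem 4.3 there are finitely supported laws $P_t\in\mathcal F$, for $|t|$ small, that obey it and have densities $dP_t/dP_0=1+t\chi$. Suppose action 1 has law $P_t$ and all other actions have law $P_0$. Then a lottery with weight $w$ on action 1 has certified value*

$$v_0+t_+u_+(w)+t_-u_-(w)+O(t^2),$$

*uniformly in $w\in[0,1]$. The functions $u_\pm$ are smooth and strictly concave, and $u_+'(1/2)=-u_-'(1/2)\ne0$.*

**Lemma A.5 (Priors).** *For each integer $K\ge1$ there are symmetric variables $\xi_0^K,\xi_1^K\in[-K/2,K/2]$ whose first $K$ moments agree. Their second moments are bounded uniformly in $K$. As $K\to\infty$, they converge in law to variables with $0<\mathbb E|\xi_0|<\mathbb E|\xi_1|$.*

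## Appendix B. Deferred Proofs of the Main Results

### B.1 Proof of Proposition 2.2

Choose a rational $p=j/N$ with $p-g(p)\ge\tau-\epsilon/2$, and take $M\ge\max\{N,2N/\epsilon\}$. For a set $\mathcal H$ of $N$ actions, define rewards independent of $X$ as follows. A uniformly random $j$-subset of $\mathcal H$ receives reward one, and the rest of $\mathcal H$ receives zero. All actions outside $\mathcal H$ share one Bernoulli$(p)$ reward.

The uniform lottery on $\mathcal H$ has value $p$. Any lottery $w$ has value at most $g(p)+\sum_{a\in\mathcal H}w_a$. The law of the data does not depend on $\mathcal H$. Averaging over a uniform $\mathcal H$ therefore bounds the learner's expected value by $g(p)+N/M$. ∎

### B.2 Proof of Theorem 3.1

**The curve $g$.** Joint convexity of $\mathrm{kl}$ makes $g$ convex. It is continuous, satisfies $g(1)=1$, and vanishes exactly on $[0,p_\delta]$, where $p_\delta=1-e^{-\delta}$. On $(p_\delta,1)$, implicit differentiation gives

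$$\phi(p):=g'(p)=\frac{p-g(p)}{p(1-p)\{\operatorname{logit}p-\operatorname{logit}g(p)\}},$$

which tends to zero as $p\downarrow p_\delta$. Hence $\phi=g'$ is a continuous nondecreasing probability density on $[0,1)$.

By data processing, every $Q$ in the ball satisfies $Q(E)\ge g(P(E))$ for all events $E$. Thus, for $S\in[0,1]$,

$$\rho(S)\ge\int_0^1g\big(P(S>t)\big)\,dt.\tag{4}$$

Also $\mathrm{kl}(u\|r)\le u\log(u/r)$ when $u\ge r$. So, for $u,r\in(0,1]$,

$$u\log(u/r)\le\delta\quad\Longrightarrow\quad1-g(1-r)\ge u.\tag{5}$$

**Clipping.** The function $c_-$ increases and $c_+$ decreases. We have $0<c_-<1<c_+$ on $(0,\tau)$, and both equal one at $\tau$. Their definitions give

$$\int(c_-(u)-\phi)_+=\max_p\{c_-(u)p-g(p)\}=u,$$
$$\int(\phi-c_+(u))_+=\max_p\{1-g(p)-c_+(u)(1-p)\}=u.$$

Let $\phi_u$ be $\phi$ clipped to $[c_-(u),c_+(u)]$. It is a probability density with $\int(\phi_u-\phi)_+=u$.

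Put $I(u)=\int\phi_u\log\phi_u$. For $u<u'$, passing from $\phi_{u'}$ to $\phi_u$ moves mass $u'-u$ from $\{\phi<c_-(u')\}$ to $\{\phi>c_+(u')\}$. The tangent inequalities for $x\log x$, at $\phi_{u'}$ and at $\phi_u$, yield

$$\log\frac{c_+(u')}{c_-(u')}\le\frac{I(u)-I(u')}{u'-u}\le\log\frac{c_+(u)}{c_-(u)}.$$

Since $I(\tau)=0$, Riemann sums give $I(u)=\int_u^\tau\log(c_+/c_-)$.

For small $u$, apply (5) to $2u$ and $r=2ue^{-\delta/(2u)}$. This gives $c_+(u)\ge u/r=e^{\delta/(2u)}/2$, so $I(0+)=\infty$. Therefore (2) has a unique root $\gamma$, and $I(\gamma)=\delta$. Let $Q$ be the drift under which $T=1-U$ has density $\phi_\gamma$.

**Upper bound.** For all $p$, we have $Q(T<p)\le g(p)+\gamma$. If $q:[0,1]\to[0,1]$ is nondecreasing, each event $\{q(U)>t\}$ has the form $\{T<p\}$ up to a null set. Integrating over $t$ and using (4) gives $\mathbb E_Qq(U)\le\rho(q(U))+\gamma$. The same $Q$ serves every action, so

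$$v(x,w)\le\sum_aw_av(x,a)+\gamma.\tag{6}$$

For a mixture $\pi=\sum_jt_j\pi^j$ of deterministic policies, (6) gives $\underline{\mathcal V}_\delta(\pi)\le\sum_jt_j\mathcal V_\delta(\pi^j)+\gamma$.

**From lotteries to policy classes.** Take any reward laws and a lottery $w$ whose entries are multiples of $1/N$. Let $X$ be uniform on $\mathbb Z_N$ and independent of the rewards. Choose $\pi^0$ to take each value $a$ exactly $Nw_a$ times, and let $\Pi$ consist of its $N$ cyclic shifts. Each shift has value $\sum_aw_a\rho(q_a(U))$, and their average is the constant lottery $w$. Hence

$$\Gamma_M(\delta)\ge\rho\Big(\sum_aw_aq_a(U)\Big)-\sum_aw_a\rho(q_a(U)).\tag{7}$$

**Lower bound.** Write $\lambda=\lambda_\delta$ and $c_\pm=c_\pm(\gamma)$. Define $Z\in[0,1]$ by $\phi_\gamma(T)=c_+e^{-\lambda Z}$. Then $Z$ is nonincreasing in $T$, and $\delta=I(\gamma)=\log c_+-\lambda\mathbb E_QZ$. Set

$$Y(a)=\mathbf 1\{Z>(a-\tfrac12)/M\},\qquad Z_M=\frac1M\sum_aY(a).$$

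These rewards are comonotone, and $|Z_M-Z|\le1/(2M)$.

Almost surely $Y(a)=\mathbf 1\{T<p_a\}$ for some $p_a$. Continuity of $\phi$ gives $p_a\ge|\{\phi<c_-\}|>p_\delta$. Also $1-p_a\ge|\{\phi>c_+\}|>0$. So each action has finite $\lambda^*$, and $\rho(Y(a))=g(p_a)=\mathbb E[Y(a)\phi(T)]$.

We have $Z_M=1$ where $\phi_\gamma>\phi$ and $Z_M=0$ where $\phi_\gamma<\phi$. Consequently

$$\frac1M\sum_a\rho(Y(a))=\mathbb E[Z_M\phi(T)]=\mathbb E_QZ_M-\gamma.$$

On the other hand, (1) and Hoeffding's lemma give

$$\rho(Z_M)\ge\mathbb E_QZ-\frac1\lambda\log\mathbb E_Qe^{-\lambda(Z_M-Z)}\ge\mathbb E_QZ_M-\frac{\lambda}{8M^2}.$$

Now apply (7) with the uniform lottery. ∎

### B.3 Proof of Theorem 3.2

**Upper bound in part 1.** Fix $x$ and $w$. Put $L=\sum_aw_a(1-q_a(U))$ and $r=1-v(x,w)$. The vectors $(w_a(1-q_a(u)))_a$, together with $0$ and $w$, form a chain in the coordinatewise order. Interpolating linearly along this chain gives nondecreasing functions $f_a\ge0$ on $[0,1]$ with

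$$\sum_af_a(t)=t,\qquad w_a(1-q_a(U))=f_a(L).$$

In particular, each $f_a$ is 1-Lipschitz. For any $Q_1,\dots,Q_M$ in the ball,

$$\sum_a\mathbb E_{Q_a}f_a(L)=\int_0^1\sum_af_a'(t)\,Q_a(L>t)\,dt\le\int_0^1\max_aQ_a(L>t)\,dt.$$

Each function $Q_a(L>\cdot)$ has integral at most $r$. Apply Lemma A.3 and maximize over the $Q_a$. This proves (6) with $(1-1/M)^M$ in place of $\gamma$.

**Lower bound in part 1.** Let $t_0=0$ and $t_a=(1-1/M)^{1-a}$ for $a\in[M]$. Take

$$Y(a)=\mathbf 1\{U>e^{-\delta t_a}\},\qquad w_a=(t_a-t_{a-1})/t_M.$$

By (5), $1-\rho(Y(a))\ge1/t_a$. Hence $\sum_aw_a\{1-\rho(Y(a))\}\ge(2-1/M)/t_M$.

The loss $L=1-\sum_aw_aY(a)$ takes each value $t_a/t_M$ with probability at most $e^{-\delta t_a}$. So $\mathbb Ee^{\delta t_ML}\le M+1$, and (1) with $\lambda=\delta t_M$ gives

$$1-\rho(1-L)\le\{1+\log(M+1)/\delta\}/t_M.$$

Subtracting and using (7) proves the bound. The statements about $1/e$ then follow from Theorem 3.1.

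**Part 2.** Let $b_\delta(p)=(p-g(p))/\sqrt{2\delta}$. For $p_\delta<p<1$, Taylor's theorem applied to $\mathrm{kl}(\cdot\|p)$ gives $b_\delta(p)=\sqrt{p'(1-p')}$ for some $p'\in[g(p),p]$. In particular $|p'-p|\le\sqrt{\delta/2}$. For $p\le p_\delta$, both $b_\delta(p)$ and $\sqrt{p(1-p)}$ are $O(\sqrt\delta)$. Hence $b_\delta(p)\to\sqrt{p(1-p)}$ uniformly, and $\tau/\sqrt{2\delta}\to1/2$.

Now let $t\in[t_0,1]$, with $t_0>0$ fixed. Uniformly in $t$,

$$\frac{1-c_-(t\tau)}{\sqrt{2\delta}}=\max_p\frac{b_\delta(p)-t\tau/\sqrt{2\delta}}p\longrightarrow\max_p\frac{\sqrt{p(1-p)}-t/2}p=\frac{1/t-t}2.$$

Indeed, only points with a nonnegative numerator matter, and these stay away from $0$ and $1$. The same argument gives the same limit for $(c_+(t\tau)-1)/\sqrt{2\delta}$. Therefore

$$I(t\tau)/\delta\to\int_t^1(1/u-u)\,du=\log(1/t)-(1-t^2)/2.$$

The limit is strictly decreasing and equals one at $t=c_0$. So $\gamma/\tau\to c_0$. ∎

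### B.4 Proof of Theorem 4.2

We may assume that $n$ is large. The tuning gives $k^{-s}\asymp r_n$, $\sigma\asymp r_n\log n$ and $\sigma^2k^{-d}\asymp(\log n)/n$.

In the first half of the data, each cube and action has expected count at least $\varepsilon nk^{-d}/(2B)$. By Chernoff's bound, Step 1 fails with probability $O(1/n)$. We condition on cube and action labels for which it succeeds. The blocks are then independent, and identically distributed within each cube and action.

**Estimating the minimum.** Fix $(x,y)$. Write $f_a=f_a(y_a\mid x)$ and $T=\max_a|c_a-f_a|/\sigma$. A median deviates only if at least half of its fits do. Lemma A.2 and Chebyshev's inequality thus give

$$\mathbb P(T>t)\le M2^G(16t^2)^{-G/2}=M(2t)^{-G},\qquad t\ge1.$$

By the choice of $G$, it follows that $\mathbb E[(1+T)^{2MK};T>1]\le2M/n$.

The function approximated in Step 3 is 1-Lipschitz and bounded by one. Jackson's theorem gives uniform error at most $C_M/K$. Expanding in Chebyshev polynomials gives $\sum_j|p_j|\le C_M^K$. Given $c=(c_a)_a$, the factors in each product are independent. Hence

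$$|\mathbb E[\hat H\mid c]-\min_af_a|\le C_M\sigma/K\quad\text{on }\{T\le1\},$$
$$\mathbb E[(\hat H-\min_af_a)^2\mid c]\le C_M^K\sigma^2(1+T)^{2MK}.$$

Choose $c_\epsilon$ so small that every factor $C_M^K$ that arises is $O(n^\epsilon)$. Then

$$|\mathbb E\hat H-\min_af_a|\le Cr_n,\qquad\operatorname{Var}\hat H\le Cn^\epsilon\sigma^2.\tag{8}$$

**Bias.** Let $\mu$ be the $M$-fold product of the measure on $[0,1]$ that adds a unit mass at one to Lebesgue measure. The density of $\nu_{\lambda w}$ with respect to $\mu$ is bounded and Lipschitz in $(\lambda,w)$. By Lemma A.1,

$$\hat v(x,w)=\omega_0(x,w)+\int\omega(x,w,y)\hat H(x,y)\,\mu(dy),$$

where $\omega_0$ and $\omega$ are bounded, are $C$-Lipschitz in $w$, and depend only on the blocks used in Step 2.

Let $\bar v$ be the same expression with $\mathbb E\hat H$ in place of $\hat H$. Lemma A.1 also gives

$$\sup_w|\bar v(x,w)-v(x,w)|\le C\sum_a\|(\tilde F_a-F_a)(\cdot\mid x)\|_{L_1}^2+C\int\big|\mathbb E\hat H(x,y)-\min_aF_a(y_a\mid x)\big|\,\mu(dy).$$

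The error of $\tilde F_a$ is at most twice that of the first fit, plus $1/n$. By Lemma A.2, the expected $P_X$-integral of the first term is $O(r_n^2\log^2n)$. By Lemma A.2 and (8), that of the second is $O(r_n)$.

**Fluctuations.** We use the following consequence of symmetrization and Dudley's bound (van der Vaart and Wellner, 1996, Sections 2.2–2.3). Let $W_j$ be independent processes indexed by $\Lambda$. Suppose a random number $R\ge0$ and a random probability measure $Q$ satisfy, for all $\pi,\pi'$,

$$\sum_jW_j(\pi)^2\le R^2,\qquad\sum_j\{W_j(\pi)-W_j(\pi')\}^2\le R^2\|\pi-\pi'\|_{L_2(Q)}^2.$$

Then

$$\mathbb E\sup_{\pi\in\Lambda}\Big|\sum_j(W_j-\mathbb EW_j)(\pi)\Big|\le C\{1+J(\Lambda)\}\,\mathbb ER.\tag{9}$$

First condition on the blocks of Step 2. Let $W_j(\pi)$ be the $P_X$-integral of $(\hat v-\bar v)(x,\pi(x))$ over cube $j$. These processes are independent and centered. Put $\Xi(x)=\int|\hat H-\mathbb E\hat H|\,d\mu$. By Cauchy–Schwarz, (9) applies with $R^2=Ck^{-d}\int\Xi^2dP_X$ and $dQ\propto\Xi^2dP_X$. By (8), $\mathbb ER^2\le Cn^{\epsilon-1}\log n$.

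Next condition on the first half of the data. Let $W_i(\pi)=\hat v(X_i,\pi(X_i))/\lfloor n/2\rfloor$ for $i$ in the second half. Then (9) applies with $R^2=Cn^{-2}\sum_i(1+\Xi(X_i))^2$ and the correspondingly weighted empirical measure. Unconditionally, $\mathbb ER^2\le Cn^{\epsilon-1}$.

The regret is at most twice the uniform estimation error plus $1/n$. Adding the three bounds finishes the proof. ∎

### B.5 Proof of Theorem 4.3

**Two incompatible objectives.** Take the objects of Lemmas A.4 and A.5. For a small $\epsilon_0\in(0,1/2)$ and $i\in\{0,1\}$, define

$$\Phi_i=\mathbb E(\xi_i+\epsilon_0)_+\,u_++\mathbb E(\xi_i+\epsilon_0)_-\,u_-=T_i\frac{u_++u_-}2+\epsilon_0\frac{u_+-u_-}2,$$

where $T_i=\mathbb E|\xi_i+\epsilon_0|$. The strictly concave function $u_++u_-$ peaks at $1/2$. So for small $\epsilon_0$ we have $0<T_0<T_1$, and the unique maximizers $w_i$ of $\Phi_i$ are interior.

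Suppose $w_0=w_1$. Subtracting the first-order conditions gives $(u_++u_-)'(w_0)=0$, so $w_0=1/2$. But $\Phi_0'(1/2)=\epsilon_0u_+'(1/2)\ne0$. Hence $w_0\ne w_1$, and

$$c_*:=\min_{0\le w\le1}\sum_{i=0}^1\{\max\Phi_i-\Phi_i(w)\}>0.$$

After relabeling the actions, the two deterministic policies $\pi',\pi''$ satisfy $\pi'=1\ne\pi''$ on a set $E$ of positive measure. For a cube $\mathcal C$, let $R_i(\pi)$ be the average of $\max\Phi_i-\Phi_i(\pi_1(x))$ over $x\in\mathcal C$. Then $R_0(\pi)+R_1(\pi)\ge c_*$ for every $\pi$.

By the Lebesgue density theorem, we can fix $\mathcal C$ so nearly filled by $E$ that the policies $\pi^{(i)}=w_i\pi'+(1-w_i)\pi''\in\Lambda$ satisfy $R_i(\pi^{(i)})\le c_*/4$.

**The priors.** Let $K=\lceil\log n\rceil$ and $k=\lceil(n\log n)^{1/(2s+d)}\rceil$. Cut $\mathcal C$ into $k^d$ equal cubes. In cube $j$, place a rescaled copy $\psi_j$ of a fixed smooth nonzero function $\psi:(0,1)^d\to[0,1]$ of compact support. Under prior $i$, draw $\zeta_j$ independently from the law of $\xi_i^K+\epsilon_0$, and set

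$$t(x)=bk^{-s}\sum_j\zeta_j\psi_j(x),$$

where $b>0$ is a small constant. At $x$, action 1 has law $P_{t(x)}$ and the other actions have law $P_0$. Since $\|t\|_\infty\le bk^{-s}K\to0$, these laws are well defined and belong to $\mathcal F$ for large $n$.

Scaling at integer orders and interpolation give $\|t\|_{H^s}^2\le Cb^2k^{-d}\sum_j\zeta_j^2$. The average $k^{-d}\sum_j\zeta_j^2$ has bounded mean and variance $O(K^2k^{-d})$. For small $b$, the instance therefore lies in $\mathcal P_s$ with prior probability tending to one.

**Indistinguishability.** Condition on the covariates and actions, whose law is the same under both priors. The rewards in different cubes are then independent. Let $N_j$ count the observations of action 1 in cube $j$. Their mixture density with respect to $P_0^{\otimes N_j}$ is

$$\mathbb E_\zeta\prod_{l=1}^{N_j}\{1+bk^{-s}\zeta\psi_j(X_l)\chi(Y_l)\}.$$

Expand the product. Products of the $\chi(Y_l)$ over distinct index sets are orthogonal, and the terms of order at most $K$ agree under the two priors. Also $|\zeta|\le K$ and $\mathbb E\binom{N_j}l\le(nk^{-d})^l/l!$. So the expected squared $L_2$ distance between the two densities is at most

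$$4\sum_{l>K}\frac{(Cb^2K^2nk^{-2s-d})^l}{l!}\le4\sum_{l>K}(C'b^2)^l\le n^{-4}$$

for small $b$. Here we used $nk^{-2s-d}\le1/\log n$ and $l!\ge(K/e)^l$. Summing over cubes, the two laws of the data are within total variation distance $k^dn^{-2}=o(1)$.

**Regret.** Put $W_\pm=\sum_j(\zeta_j)_\pm\psi_j$. By Lemma A.4, uniformly in $\pi$,

$$\frac{\underline{\mathcal V}_\delta(\pi)-v_0}{bk^{-s}}=\sum_\pm\int_{\mathcal C}W_\pm(x)\,u_\pm(\pi_1(x))\,dx+O(k^{-s}K^2).$$

Fix $\pi$ and work under prior $i$. The sum on the right has variance $O(k^{-d})$. The periodic functions $\sum_j\psi_j$ converge weakly in $L_2(\mathcal C)$ to the constant $\bar\psi=\int\psi$. With Lemma A.5, this shows that the sum converges in probability to $\bar\psi\int_{\mathcal C}\Phi_i(\pi_1(x))\,dx$.

The convergence is uniform over $\Lambda$, because $\Lambda$ is totally bounded in $L_2$, the functions $u_\pm$ are Lipschitz, and $\|W_\pm\|_{L_2}=O_P(1)$. Comparing $\hat\pi$ with $\pi^{(i)}$ yields

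$$\mathcal R(\hat\pi)\ge bk^{-s}\bar\psi|\mathcal C|\,\{R_i(\hat\pi)-c_*/4-o_P(1)\},$$

where the remainder does not depend on the learner.

Finally, $R_0+R_1\ge c_*$ and the data laws are indistinguishable. So for some $i$, the event $R_i(\hat\pi)\ge c_*/2$ has probability at least $1/2-o(1)$ under prior $i$. Discarding the instances outside $\mathcal P_s$ costs $o(1)$ in probability. The minimax regret is thus at least $ck^{-s}\asymp r_n$. ∎

### B.6 Proof of Corollary 4.4

A class of finite Natarajan dimension has polynomial growth (Natarajan, 1989). So each family $\{\mathbf 1\{\pi=a\}:\pi\in\Pi\}$ is a VC class. The convex hull of such a class has uniform $L_2$ entropy $O(t^{-c})$ for some $c<2$ (van der Vaart and Wellner, 1996, Theorem 2.6.9). Hence $J(\operatorname{conv}\Pi)<\infty$, and Theorems 4.2 and 4.3 give the first claim.

For the second, keep Steps 1 and 2, and write $(\hat\lambda,\hat z)=\hat\theta(X,A)$. Over $\Pi$, maximize the second-half average of

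$$-\frac{\mathbf 1\{A=\pi(X)\}}{\pi_0(A\mid X)}\cdot\frac{\log\hat z+e^{-\hat\lambda Y}/\hat z-1+\delta}{\hat\lambda}.$$

This is the inverse-propensity form of the score of Wang et al., and it is bounded. Lemmas A.1 and A.2 bound its expected uniform bias by $Cr_n^2\log^2n$, which is $o(n^{-1/2})$ for $s>d/2$. By (9), its uniform fluctuation is $O(n^{-1/2})$. ∎

## Appendix C. Proofs of Technical Lemmas

### C.1 Proof of Lemma A.1

Choose $a$ with $w_a\ge1/M$. The function $h=M\bar\lambda S-\bar\lambda q_a(U)$ is nondecreasing in $U$. So is $f_t=\bar\lambda q_a(U)+th$ for $t\in[0,1]$. The KL divergence of the tilt proportional to $e^{-f_t}$ has derivative $\operatorname{Cov}_t(f_t,h)$, computed under that tilt. This covariance is nonnegative, so

$$D_S(M\bar\lambda)\ge D_{q_a(U)}(\bar\lambda)\ge\delta.$$

Moreover $D_S'(\lambda)=\lambda\operatorname{Var}_\lambda(S)\le\lambda/4$. Thus $\lambda^*$ exists and $\theta^*\in\Theta$.

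For $\lambda\le M\bar\lambda$, the tilted densities lie in $[e^{-M\bar\lambda},e^{M\bar\lambda}]$. The variances $\operatorname{Var}_\lambda(S)$ are therefore within constant factors of one another. The inequality $D_S(M\bar\lambda)\ge\delta$ then forces $D_S'\ge c$ on $[\sqrt{8\delta},M\bar\lambda]$.

Replacing $(F,w)$ by $(F',w')$ changes $z_S$, $z_S'$ and $D_S$ on this interval by at most

$$C\,\mathbb E|S-S'|\le C\Big(\sum_a\|F_a-F_a'\|_{L_1}+\|w-w'\|_1\Big).$$

Together with $D_S'\ge c$, this gives the Lipschitz claim. Finally, $\ell(\theta^*)=\rho(S)$, $\nabla\ell(\theta^*)=0$, and the Hessian of $\ell$ is uniformly bounded on the convex set $\Theta$. ∎

### C.2 Proof of Lemma A.2

Given its cube and action, $X$ has density between $\varepsilon/B^2$ and $B^2/\varepsilon$ relative to the uniform law on the cube. So the population Gram matrix $\Sigma$ of the basis $\mathbf b$ has eigenvalues at least $\varepsilon/B^2$. Let $\beta$ be the population least-squares coefficient, and put

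$$\varrho=\frac1m\sum_i\mathbf b(X_i)\{\mathbf 1\{Y_i\le y\}-\mathbf b(X_i)^\top\beta\}.$$

Unless the fit is set to zero,

$$\hat\beta-\beta=\Sigma^{-1}\varrho+\hat\Sigma^{-1}(\Sigma-\hat\Sigma)\Sigma^{-1}\varrho.$$

All terms are bounded and $\mathbb E\varrho=0$. Both $\mathbb E\|\varrho\|^2$ and $\mathbb E\|\hat\Sigma-\Sigma\|^2$ are $O(1/m)$. By Chebyshev's inequality, the fit is set to zero with probability $O(1/m)$. Hence $\mathbb E\|\hat\beta-\beta\|^2$ and $\|\mathbb E\hat\beta-\beta\|$ are both $O(1/m)$.

The population fit is a projection in a norm equivalent to $L_2$. Piecewise polynomials of degree $\lfloor s\rfloor$ on the grid approximate any $f\in H^s$ within $Ck^{-s}\|f\|_{H^s}$ in $L_2$ (Dupont and Scott, 1980). This gives the second claim. ∎

### C.3 Proof of Lemma A.3

We bound the area of the union of the subgraphs. We may assume that each has area exactly $r\in(0,1)$.

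View $\Psi_a$ as the survival function of a law on $[0,1]$ with mean $r$. Such a law is a mixture of laws with mean $r$, each carried by at most two points of its support. The area of the union is convex in $\Psi_a$. So we may replace the law by one with at most two atoms, without reducing that area.

Now $\Psi_a$ takes values in a set $\{0,h,1\}$. Reflect the square in its diagonal. The $a$th set becomes the subgraph of the survival function of a law on $\{0,h,1\}$. Repeating the reduction leaves either a rectangle anchored at the origin or a *hook* $\{x\le t\}\cup\{y\le t'\}$. Do this for each $a$.

A hook of area $r$ has $t,t'\le r$. Any two hooks can thus be replaced by the rectangles $\{x\le r\}$ and $\{y\le r\}$. So we may assume there is at most one hook.

Let the rectangles have widths $r\le x_1\le\dots\le x_N\le1$, where $N\ge M-1$. Their union has area

$$r+r\sum_{j=2}^N(1-x_{j-1}/x_j).$$

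If there is a hook, the rectangles already cover its intersection with the box $[0,x_N]\times[0,r/x_1]$. By Harris's inequality, two decreasing subsets of the square are positively correlated. So the hook adds at most $r(1-rx_N/x_1)$.

In both cases the total area is at most $r+r\sum_{j=1}^{M-1}(1-\beta_j)$, for positive numbers with $\prod_j\beta_j\ge r$. Put $\beta=r^{1/(M-1)}$. By the AM–GM inequality, the excess over $r$ is at most

$$(M-1)\beta^{M-1}(1-\beta)\le(1-1/M)^M.\qquad∎$$

### C.4 Proof of Lemma A.4

Let $P_0$ have support $y_0<\dots<y_L$ and dual optimizer $\theta_0=(\lambda,z_0)$, with $\lambda<\bar\lambda$. For $l<L$, put

$$\beta_l=\lambda(y_{l+1}-y_l),\qquad\Delta_l=e^{-\lambda y_l}-e^{-\lambda y_{l+1}}.$$

Given nonzero numbers $e_l$, define $P_t$ by adding $te_l/\Delta_l$ to the distribution function at $y_l$. For small $t$ this is a law with density $1+t\chi$ relative to $P_0$. It lies in $\mathcal F$ by continuity.

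The quantile functions of $P_t$ and $P_0$ differ on disjoint intervals of lengths $|te_l|/\Delta_l$. On the $l$th interval, one equals $y_l$ and the other equals $y_{l+1}$. Put $\kappa_\beta(w)=(e^{\beta w}-1)/(e^\beta-1)$. Direct calculation gives

$$z_S(\lambda)-z_0=\sum_lte_l\,\kappa_{\operatorname{sign}(te_l)\beta_l}(w).$$

For $t\ne0$, every summand is strictly convex in $w$. By Lemma A.1,

$$\rho(S)=\ell(\theta_0)+O(t^2)=v_0-\frac{z_S(\lambda)-z_0}{\lambda z_0}+O(t^2).$$

This is the stated expansion, with strictly concave $u_\pm$. Since $\kappa'_{\pm\beta}(1/2)=\varsigma(\beta):=\beta/\{2\sinh(\beta/2)\}$,

$$u_\pm'(1/2)=\mp\frac1{\lambda z_0}\sum_le_l\,\varsigma(\beta_l).$$

It remains to make this sum nonzero.

*Binary rewards.* Take a Bernoulli law with $\lambda^*<\bar\lambda$, and $e_0=1$.

*Four values.* Move a little mass from that Bernoulli law to $1/4$ and $3/4$, keeping $\lambda^*<\bar\lambda$. Let $\bar y_l$ be the mean of the density proportional to $e^{-\lambda y}$ on $[y_l,y_{l+1}]$, so that $\bar y_0<\bar y_1<\bar y_2$. Choose

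$$(e_0,e_1,e_2)=(\bar y_2-\bar y_1,\ \bar y_0-\bar y_2,\ \bar y_1-\bar y_0).$$

Passing from $P_0$ to $P_t$ changes the Laplace transform at $\lambda$ by $t\sum_le_l=0$. It changes its derivative by $t\sum_le_l(1/\lambda-\bar y_l)=0$. So $\alpha^*$, $\eta^*$ and the robust mean do not depend on $t$. Finally,

$$\sum_le_l\,\varsigma(\beta_l)=(\bar y_2-\bar y_0)\{\varsigma(\lambda/4)-\varsigma(\lambda/2)\}>0,$$

because $\varsigma$ is strictly decreasing on $(0,\infty)$. ∎

### C.5 Proof of Lemma A.5

On $\mathbb R/\pi\mathbb Z$, let $W(\vartheta)=\{\sin(K\vartheta)/(K\sin\vartheta)\}^4$. For $i\in\{0,1\}$, draw $\vartheta$ from the $3K$ points $\pi(j+i/2)/(3K)$, with weights proportional to $W$. Put $\xi_i^K=(K/2)\sin2\vartheta$. This variable is symmetric.

For $0\le l\le K$, the function $W(\vartheta)\sin^l2\vartheta$ is a trigonometric polynomial in $2\vartheta$ of degree less than $3K$. Its sums over the two grids are therefore equal. So the normalizing constants agree, and the first $K$ moments agree. The common normalizing constant is at least $W(0)=1$.

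Take $|\vartheta|\le\pi/2$ and $x=K\vartheta$. Then $W\le\min\{1,(\pi/2x)^4\}$ and $|\xi_i^K|\le|x|$, which bounds the second moments. By dominated convergence, the limit $\xi_i$ lives on $(\pi/3)(\mathbb Z+i/2)$ with weights proportional to $(\sin x/x)^4$. The two limits have the same normalizing constant.

It remains to sum $x^{-3}\sin^4x$ over the positive points of each lattice. Dividing by $(3/\pi)^3\sum_{j\ge1}j^{-3}$, we obtain

$$\frac9{16}\cdot\frac{26}{27}=\frac{234}{432}\quad(i=0),\qquad7\Big(\frac1{16}\cdot\frac{26}{27}+\frac1{27}\Big)=\frac{294}{432}\quad(i=1).$$

Hence $0<\mathbb E|\xi_0|<\mathbb E|\xi_1|$. ∎
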